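# How Much Separability Do $k$-Hop Graph Neural Networks Need? A Sharp Trade-off with Cycle Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-hop graph neural network (GNN) updates each vertex from the features and distances of the vertices at most $k$ steps away. Chen, Zhang and Wang proved that these networks are universal on connected graphs with no cycle longer than $2k-1$, provided that vertices of equal color are more than $2k$ apart. They asked how far this assumption can be weakened. We determine the trade-off between the two hypotheses. If vertices of equal color are at distance at least $s\ge4$, then universality holds when all cycles are shorter than
$$\tau(k,s)=\min\{3s,\ \max\{2s,\ 4k+2\}\}.$$
Explicit counterexamples attain this value when $s$ is even or $s>k$, and come within $3$ of it otherwise. In particular, the optimal cycle bound under the original assumption is $4k+1$, and the optimal separation under the original cycle bound is $2k/3+O(1)$. We also find the exact threshold for $k$-hop subgraph GNNs when $s>k$.

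## 1 Introduction

Message-passing GNNs separate exactly the graphs that the Weisfeiler-Lehman (WL) test separates (Xu et al., 2019; Morris et al., 2019), so many graph functions are beyond their reach. A cheap way to strengthen them is to aggregate over all vertices within distance $k$ and tag each message with that distance (Abboud et al., 2022; Feng et al., 2022). A more expensive way is to process the whole subgraph induced on those vertices.

Chen, Zhang and Wang (2025) related the power of both designs to the length of the longest cycle. For connected graphs and $k\ge2$, they proved two universal approximation theorems:

- $k$-hop subgraph GNNs are universal on *$k$-separable* graphs with no cycle longer than $2k+1$ (their Theorem 3.4).
- $k$-hop GNNs are universal on *$k$-strongly separable* graphs with no cycle longer than $2k-1$ (their Theorem 3.8).

Strong separability means that any two vertices within distance $2k$ receive different colors from the $k$-hop WL test. They showed that the second theorem needs some such assumption, and left open whether this one can be weakened and what the weakest one is.

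We treat the required distance between equally colored vertices as a free parameter $s$, and ask which cycle lengths can be allowed for each pair $(k,s)$. The answer has three regimes.

| Separation | Threshold $\tau(k,s)$ | Counterexamples |
|---|---|---|
| $4\le s\le(4k+2)/3$ | $3s$ | subdivided octahedra, triple covers of a figure eight |
| $(4k+2)/3\le s\le 2k+1$ | $4k+2$ | double covers of a figure eight |
| $s\ge 2k+1$ | $2s$ | double covers of a figure eight |

**Our contributions.**

- We prove that $k$-hop GNNs are universal below $\tau(k,s)$. This relaxes both hypotheses of Theorem 3.8 of Chen et al. at once.
- We construct counterexamples at $\tau(k,s)$, or at $\tau(k,s)+3$ if $s$ is odd and at most $k$. The octahedral examples defeat every hop radius.
- For subgraph GNNs and $s>k$, we show that the exact threshold is obtained by replacing $4k+2$ with $4k+4$. We also show that under $k$-separability the bound $2k+1$ cannot be raised to $3k+3$ for even $k$, or to $3k+6$ for odd $k$.

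**Organization.** Section 2 introduces the models and the separation condition. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendices.

## 2 $k$-hop graph neural networks and the Weisfeiler-Lehman test

### 2.1 Motivation

When equal colors are far apart, a graph is a covering of the graph $Q$ formed by its colors. To recover the covering, a test must decide which cycles of $Q$ close up after one turn when they are lifted.

Suppose that a cycle of length $\ell$ needs two turns. A vertex on its lift then has two vertices of the antipodal color within distance $\lceil\ell/2\rceil$, where a closed lift supplies only one. Distances therefore seem to reveal the twist.

This can fail in two ways. The antipode may be out of range, which gives the threshold $4k+2$. Or other twisted cycles may supply the second antipodal vertex and hide the difference. Our main task is to show that hiding it all the way around forces a cycle of length at least $3s$.

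### 2.2 The networks and their tests

We use the notation of Chen et al. (2025). The space $\mathcal G_{n,m}$ consists of pairs $(G,H)$, where $G$ is a simple undirected graph on $v_1,\dots,v_n$ and $H\in(\mathbb R^m)^n$ lists the vertex features. Its topology is discrete in $G$ and Euclidean in $H$. Isomorphisms preserve features. We write $d$ for shortest-path distance and put $\mathcal N_k(v)=\{w:d(v,w)\le k\}$.

A *$k$-hop GNN* starts from $h_i^{(0)}=f^{(0)}(h_i)$ and applies finitely many layers
$$h_i^{(l)}=f^{(l)}\Big(h_i^{(l-1)},\ \mathrm{AGGR}\{\!\{g^{(l)}(h_j^{(l-1)},d(v_i,v_j)):v_j\in\mathcal N_k(v_i)\}\!\}\Big).$$
A readout is then applied either to an aggregate of the final features or to each of them. This gives the graph-level class $\mathcal F_k'$ and the vertex-level class $\mathcal F'_{k,v}$.

A *$k$-hop subgraph GNN* replaces the aggregate in each layer by an isomorphism-invariant function of the rooted, featured subgraph induced on $\mathcal N_k(v_i)$. The corresponding classes are $\mathcal F_k$ and $\mathcal F_{k,v}$. All learnable maps are arbitrary continuous functions. Our positive results need only sum aggregation, and our negative results hold for any aggregation.

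The *$k$-hop WL test* colors vertices by their features and iterates
$$C^{(l)}(v)=\mathrm{HASH}\Big(C^{(l-1)}(v),\ \{\!\{(C^{(l-1)}(w),d(v,w)):w\in\mathcal N_k(v)\}\!\}\Big)$$
with an injective hash. The *$k$-hop subgraph WL test* hashes the isomorphism type of the rooted, colored subgraph induced on $\mathcal N_k(v)$ instead.

To compare two graphs, we run a test on their disjoint union until the partition is stable. The graphs are *indistinguishable* if their multisets of stable colors agree. Both tests have the following property.

> **(S)** If $u$ and $u'$ have the same stable color, then for every color $q$ and every $j\le k$ they have equally many vertices of color $q$ at distance $j$.

### 2.3 Separated graphs

**Definition 2.1.** A graph $(G,H)$ is *$(k,s)$-separated* if distinct vertices with the same stable $k$-hop color are at distance at least $s$. Let $\mathcal C(k,s,c)$ be the class of connected $(k,s)$-separated graphs with no cycle longer than $c$. Define $\mathcal C^{\rm sub}(k,s,c)$ in the same way from the colors of the subgraph test.

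Thus $k$-strong separability is the case $s=2k+1$, and Theorem 3.8 of Chen et al. concerns $\mathcal C(k,2k+1,2k-1)$.

## 3 Expressive power on separated graphs

### 3.1 $k$-hop GNNs below the threshold

**Theorem 3.1.** *Let $k\ge1$, $s\ge4$ and $c<\tau(k,s)$. Let $\mathbb P$ be a Borel probability measure on $\mathcal G_{n,m}$ concentrated on $\mathcal C(k,s,c)$, and let $\epsilon,\delta>0$.*

*(i) Every continuous permutation-invariant $\Phi:\mathcal G_{n,m}\to\mathbb R$ admits $F\in\mathcal F_k'$ with $\mathbb P[\,|F-\Phi|>\delta\,]<\epsilon$.*

*(ii) Every continuous permutation-equivariant $\Phi_v:\mathcal G_{n,m}\to\mathbb R^n$ admits $F_v\in\mathcal F_{k,v}'$ with $\mathbb P[\,\|F_v-\Phi_v\|_2>\delta\,]<\epsilon$.*

As in Azizian and Lelarge (2021) and Chen et al. (2025), the Stone-Weierstrass theorem reduces this to a statement about the test.

**Theorem 3.2.** *Let $k\ge1$, $s\ge4$ and $c<\tau(k,s)$, and let $(G,H),(\hat G,\hat H)\in\mathcal C(k,s,c)$. If $v\in G$ and $\hat v\in\hat G$ have the same stable $k$-hop color, then some isomorphism $(G,H)\to(\hat G,\hat H)$ sends $v$ to $\hat v$.*

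*Moreover, each color occurs at most twice in $G$, and only once if $c<2s$.*

The range $c<2s$ is the easy one, and it contains the earlier theorem. Under the hypotheses of that theorem, the test therefore gives every vertex its own color. For $2s\le c<\tau(k,s)$, the same graph of colors can have non-isomorphic covers in the class, and only the distances tell them apart. The key step there is Lemma A.2, which combines Menger's theorem with a four-point inequality for distances in a double cover.

We close this subsection with related work. The link between color refinement and coverings goes back to Angluin (1980). Bamberger (2022) used coverings to generate WL-indistinguishable graphs, and our description of covers by edge weights follows Gross and Tucker (1977). Feng et al. (2022) bounded the $k$-hop test by the third-order WL test, and Zhang et al. (2023) studied refinement by general distances. More recently, Luo and Virtema (2026) gave a logical framework that includes $k$-hop subgraph GNNs, and Coste et al. (2026) showed that color refinement distinguishes connected rooted outerplanar graphs. We know of no earlier result that trades color separation against cycle length.

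### 3.2 Counterexamples at the threshold

**Theorem 3.3.** *Let $k\ge1$ and $s\ge3$. Put $c=\tau(k,s)$ if $s$ is even or $s>k$, and $c=\tau(k,s)+3$ otherwise. Then $\mathcal C(k,s,c)$ contains two non-isomorphic graphs that the $k$-hop WL test does not distinguish. Both conclusions of Theorem 3.1 fail for the uniform measure on this pair.*

For even $s$ in the first regime, we subdivide each edge of the octahedron into $s/2$ edges and label the result in two ways. The labelings differ by a parity twist in the spirit of Cai, Fürer and Immerman (1992). The twist can be moved to any of three places, and a pair of vertices occupies at most two of them. This example works for every $k$. It also works if $d$ is replaced by any invariant of vertex pairs in the unlabeled graph, such as resistance distance.

Together, the theorems show how far each hypothesis of the earlier result can be moved.

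**Corollary 3.4.** *Consider the assertion that $k$-hop GNNs are universal on $\mathcal C(k,s,c)$, in the sense of Theorem 3.1.*

*(a) For $k\ge2$ and $s=2k+1$, it holds if and only if $c\le4k+1$.*

*(b) For $k\ge2$ and $c=4k+1$, it holds if and only if $s\ge\lceil(4k+2)/3\rceil$.*

*(c) For $k\ge7$ and $c=2k-1$, it holds if $s\ge\lceil2k/3\rceil$ and fails if $s\le\lceil2k/3\rceil-2$.*

### 3.3 An extension to $k$-hop subgraph GNNs

Put $\tau^{\rm sub}(k,s)=\min\{3s,\max\{2s,4k+4\}\}$.

**Theorem 3.5.** *Let $k\ge1$ and $s\ge4$. If $c<\tau^{\rm sub}(k,s)$, then Theorems 3.1 and 3.2 hold on $\mathcal C^{\rm sub}(k,s,c)$ for $k$-hop subgraph GNNs and their test. If $s>k$, they fail at $c=\tau^{\rm sub}(k,s)$.*

So for $s>k$, access to the whole subgraph raises the threshold by at most $2$.

The same examples limit Theorem 3.4 of Chen et al. They call a graph *$k$-separable* if, for each vertex $u$, the vertices at distance exactly $k$ from $u$ have distinct stable colors under the subgraph test.

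**Theorem 3.6.** *Let $k\ge2$, and let $L$ be the least odd integer greater than $k$. There are two non-isomorphic connected $k$-separable graphs, with no cycle longer than $3L$, that the $k$-hop subgraph WL test does not distinguish.*

## 4 Conclusion

Among assumptions that keep equal colors a given distance apart, we have found the weakest one under which $k$-hop GNNs are universal for a given cycle bound, up to rounding. At the original cycle bound it asks for a third of the original distance. At the optimal bound $4k+1$ it asks for two thirds.

Some questions remain. For odd $s\le k$, our bounds on the first failing cycle length differ by $3$. Our positive results do not cover $s\le3$, and we have not examined assumptions of other kinds, which might allow large color classes. Finally, Theorem 3.6 is only a ceiling: we have not determined the exact threshold under $k$-separability.

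## References

Abboud, R., Dimitrov, R., and Ceylan, İ. İ. Shortest path networks for graph property prediction. *LoG*, 2022.

Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.

Azizian, W. and Lelarge, M. Expressive power of invariant and equivariant graph neural networks. *ICLR*, 2021.

Bamberger, J. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

Chen, Z., Zhang, Q., and Wang, R. On the expressive power of subgraph graph neural networks for graphs with bounded cycles. arXiv:2502.03703, 2025.

Coste, L., Csikós, M., and Viennot, L. Color refinement distinguishes connected rooted outerplanar graphs. arXiv:2611.18391, 2026.

Feng, J., Chen, Y., Li, F., Sarkar, A., and Zhang, M. How powerful are K-hop message passing graph neural networks. *NeurIPS*, 2022.

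Gross, J. L. and Tucker, T. W. Generating all graph coverings by permutation voltage assignments. *Discrete Mathematics* 18, 1977.

Li, B. and Methuku, A. A nearly linear bound for the Lovász conjecture. arXiv:2609.38135, 2026.

Luo, H. and Virtema, J. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409, 2026.

Morris, C. et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023.

## A Proofs for Section 3.1

We first derive Theorem 3.1 from Theorem 3.2. We use the Stone-Weierstrass theorem in the following form. If $X$ is compact Hausdorff and $\mathcal A\subseteq C(X,\mathbb R)$ is a subalgebra containing the constants, then its closure contains every continuous function that agrees on each pair of points not separated by $\mathcal A$.

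**Proof of Theorem 3.1.** Membership in $\mathcal C(k,s,c)$ depends only on $G$ and on which features coincide, so it is a Borel condition. Choose a compact subset $X$ of the class with $\mathbb P[X]>1-\epsilon$.

Consider the functions $(G,H,i)\mapsto F_v(G,H)_i$ on $X\times\{1,\dots,n\}$, where $F_v$ uses sum aggregation. They form an algebra containing the constants, because two networks can be run in parallel coordinates and combined by the readout.

This algebra separates any two points with different stable colors. Indeed, on two fixed graphs each learnable map receives only finitely many arguments. We can choose the maps to send distinct arguments to distinct standard basis vectors, and the network then reproduces the test.

By Theorem 3.2, two unseparated points are related by an isomorphism, so $(G,H,i)\mapsto\Phi_v(G,H)_i$ agrees on them. Approximating this function uniformly within $\delta/\sqrt n$ proves (ii). The same argument on $X$, with a sum in the readout, proves (i). ∎

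### Coverings

A *covering* $K\to B$ is a vertex map that sends the neighbors of each vertex bijectively to the neighbors of its image. The preimage of a vertex is its *fiber*. A walk in $B$ lifts uniquely once its starting vertex is chosen. If $B$ is connected, all fibers have the same size, called the *degree*. For a connected subgraph $B'$ of $B$, each component of the preimage of $B'$ covers $B'$. We call these the *components over $B'$*.

Suppose that $K$ is connected and has degree at most $2$. For a closed walk $Z$ in $B$, put $\alpha_K(Z)=0$ if its lifts are closed, and $\alpha_K(Z)=1$ otherwise. In degree $2$, number each fiber by $\mathbb Z_2$ and give an edge weight $1$ if its lifts change the number. In degree $1$, give every edge weight $0$. Then $\alpha_K(Z)$ is the weight of $Z$ modulo $2$.

The degree is $2$ exactly when $\alpha_K(Z)=1$ for some cycle $Z$. In that case, exchanging the two vertices of every fiber is an automorphism of $K$, which we call the *swap*.

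The first lemma uses a familiar device, the merging of lifted ears into one cycle (compare Li and Methuku, 2026, Section 5).

**Lemma A.1.** *Let $B$ be $2$-connected, and let $K\to B$ be a covering with $K$ finite and connected. If no cycle of $K$ contains three vertices of one fiber, then the degree is at most $2$.*

*Proof.* We induct along an ear decomposition of $B$. If $B$ is a cycle, then so is $K$, and the claim is immediate. Otherwise $B=B'\cup P$, where $B'$ is $2$-connected and $P$ is an ear with distinct ends $x,y$. By induction, every component over $B'$ has degree at most $2$.

For each such component $J$, choose an $x$–$y$ path in $B'$ and take all its lifts in $J$. Together with all lifts of $P$, these paths form disjoint cycles that contain the whole fiber of $x$. Make the choices so that there are as few cycles as possible.

Suppose that some $J$ meets two of the cycles. Then $J$ has degree $2$, so $B'$ has a cycle $Z$ with $\alpha_J(Z)=1$. Join $x$ and $y$ to $Z$ by two disjoint, possibly trivial, paths in $B'$. The two arcs of $Z$ complete them to $x$–$y$ paths of opposite weights. Hence both pairings between the lifts of $x$ and the lifts of $y$ can be realized in $J$. Changing the pairing merges the two cycles, contrary to our choice.

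So each $J$ meets exactly one cycle. Components joined by a lift of $P$ meet the same cycle. Since $K$ is connected, there is only one cycle, and it contains the whole fiber of $x$. ∎

A cycle is *isometric* if distances along it equal distances in the ambient graph. For $a\in\mathbb Z_\ell$, let $|a|$ denote its cyclic distance from $0$.

**Lemma A.2.** *Let $s\ge4$, and let $K\to B$ be a connected covering of degree $2$ in which the two vertices of each fiber are at distance at least $s$. Let $C$ be an isometric cycle of $B$ with vertex set $\mathbb Z_\ell$, where $s\le\ell<3s/2$. Suppose that $C$ lifts to two disjoint cycles $C_0,C_1$, and write $a_i$ for the lift of $a$ on $C_i$. Put $\mu=\lceil\ell/2\rceil$ and $D(a,b)=d_K(a_0,b_1)$. If*
$$D(a,a+\mu)\le\mu\qquad\text{for all }a\in\mathbb Z_\ell,$$
*then $K$ has a cycle of length at least $3s$.*

*Proof.* Assume that every cycle of $K$ has length at most $3s-1$. Put $t=\lceil s/2\rceil$, and note that $s-t\ge2$ and $\mu<s$.

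The swap shows that $D$ is symmetric. Projecting to $B$ gives $D(a,b)\ge|a-b|$. Continuing from $b_1$ along $C_1$ to $a_1$ gives $D(a,b)+|a-b|\ge s$. Thus
$$D(a,b)\ \ge\ \max\{|a-b|,\ s-|a-b|\}\ \ge\ t.\tag{1}$$

Call a path from $C_0$ to $C_1$ a *link*. If a shortest $a_0$–$b_1$ path meets a shortest $a'_0$–$b'_1$ path, then exchanging their tails gives
$$D(a,b')+D(a',b)\le D(a,b)+D(a',b').\tag{2}$$
Let $\nu$ be the largest number of vertex-disjoint links. When we build cycles from disjoint links, we first shorten them so that only their ends lie on $C_0\cup C_1$.

*Step 1: $\nu\le3$.* Suppose there are four disjoint links. Their ends cut $C_0$ into four arcs. The two pairs of opposite arcs define two different perfect matchings $M_1,M_2$ of the four links. Likewise $C_1$ defines $N_1\ne N_2$. We can number them so that $M_1\ne N_1$ and $M_2\ne N_2$.

Two different perfect matchings on four points form a $4$-cycle. So for $i=1,2$, the links together with the arcs of $M_i$ and $N_i$ form one cycle of $K$. These two cycles use each link twice and each arc once. One of them therefore has length at least $4t+\ell\ge3s$, a contradiction.

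*Step 2: $\nu=3$ and $2\ell\ge3s-3$.* For each $a$, let $P_a$ be a shortest path from $a_0$ to $(a+\mu)_1$. Suppose that $P_a$ meets $P_{a+j}$, where $0\le j\le\ell-\mu$. By (2) and (1),
$$\ell+1\ge2\mu\ge\big(s-(\ell-\mu-j)\big)+\big(s-(\mu-j)\big)=2s-\ell+2j.$$
Hence $j\le r:=\ell-s$.

Since $r<\ell/3$, a subset of $\mathbb Z_\ell$ with all pairwise distances at most $r$ has at most $r+1$ elements. To see this, translate it to contain $0$ and represent it in $[-r,r]$. Its extreme elements differ by some $w\le2r$, and $\ell-w>r$ forces $w\le r$.

Each vertex therefore lies on $P_a$ for at most $r+1$ values of $a$. By Menger's theorem, some $\nu$ vertices meet all links, so
$$\nu(\ell-s+1)\ge\ell.$$
If $\nu\le2$, then $4s-4\le2\ell\le3s-1$, which contradicts $s\ge4$. So $\nu=3$, and the inequality reads $2\ell\ge3s-3$.

*Step 3: $\min D=t$ and $\ell=2s-t-1$.* Put $e=\min D\ge t$, and take three disjoint links. For each two of them, form a cycle using the arcs of $C_0$ and $C_1$ that contain the ends of the third. The three cycles have total length at least $6e+4\ell$, so
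$$6e+4\ell\le9s-3.$$
With Step 2 this gives $e\le(s+1)/2$, so $e=t$. With $6e\ge3s$ it gives $2\ell\le3s-2$. Hence $2\ell$ is whichever of $3s-3$ and $3s-2$ is even, that is, $\ell=2s-t-1$.

It follows from (1) that for every $a$,
$$D(a,a+s)\ge s-(\ell-s)=t+1.\tag{3}$$

*Step 4: a four-point inequality.* If $D(a,b)<s$ and $D(a',b')<s$, then
$$\min\{D(a,b')+D(a',b),\ D(a,a')+D(b,b')\}\le D(a,b)+D(a',b').\tag{4}$$
Indeed, take shortest paths $R$ from $a_0$ to $b_1$ and $R'$ from $a'_0$ to $b'_1$. Each is too short to contain a whole fiber, so each is disjoint from its own image under the swap. By Step 1, the two paths and their images are not pairwise disjoint. Hence $R$ meets either $R'$ or the image of $R'$, which joins $b'_0$ to $a'_1$. Now apply (2).

*Step 5: the contradiction.* Call $\{a,b\}$ *tight* if $D(a,b)=t$. A tight pair exists by Step 3, and by (1) it has the form $\{a,a+\sigma\}$ with $\sigma\in\{s-t,t\}$. For these $\sigma$ we claim that
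$$\{a,a+\sigma\}\text{ tight}\quad\Longrightarrow\quad\{a+\sigma,a+s\}\text{ tight}.\tag{5}$$

We may take $a=0$. Put $u=s-\mu$, so that $D(u,s)\le\mu$ by hypothesis. Since $2u\ge2s-\ell-1=t\ge\sigma$, both $0$ and $\sigma$ are within distance $u$ of $u$. By (1), $D(0,u)\ge\mu$ and $D(u,\sigma)\ge\mu$. Applying (4) to $(0,\sigma)$ and $(u,s)$ gives
$$\min\{D(0,s)+D(u,\sigma),\ D(0,u)+D(\sigma,s)\}\le t+\mu.$$
The first sum exceeds $t+\mu$ by (3). So $D(\sigma,s)\le t$, which proves (5).

Rule (5) replaces the gap $\sigma$ by $s-\sigma$. After applying it once if necessary and rotating, we may assume that $\{0,t\}$ is tight. Then $\{t,s\}$, $\{s,s+t\}$ and $\{s+t,2s\}$ are tight in turn.

Apply (4) to $(0,t)$ and $(s+t,2s)$. The right side is $2t$, and all values of $D$ are at least $t$. So $\{t,s+t\}$ or $\{t,2s\}$ is tight. The first is excluded by (3). For the second, $2s\equiv t+1\pmod\ell$, so (1) gives $D(t,2s)\ge s-1>t$. This is a contradiction. ∎

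**Proof of Theorem 3.2.** Let $Q$ be the graph on the stable colors in which two colors are adjacent when some edge joins vertices of those colors. The graphs $G$ and $\hat G$ are connected and share a color, so by (S) they have the same set of colors. By separation, no color repeats in a closed neighborhood. Hence $Q$ is simple and connected, and by (S) the color maps $G\to Q$ and $\hat G\to Q$ are coverings.

Since $c<3s$, no cycle of $G$ or $\hat G$ contains three vertices of one fiber. By Lemma A.1, every component over a $2$-connected block of $Q$ has degree at most $2$.

*Claim. All components over a $2$-connected block $B$, whether in $G$ or in $\hat G$, define the same function $\alpha$.*

Suppose that $\alpha_K\ne\alpha_{K'}$, and let $C$ be a shortest closed walk in $B$ on which they differ. Both functions are sums of edge weights, so $C$ is a cycle. It is also isometric in $B$: a shortcut would split it into two shorter closed walks, and the functions would differ on one of them. Identify $C$ with $\mathbb Z_\ell$, and say $\alpha_K(C)=0$ and $\alpha_{K'}(C)=1$.

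In $K'$, the cycle $C$ lifts to one cycle of length $2\ell$, whose opposite vertices have equal colors. Therefore
$$2s\le2\ell\le c<\tau(k,s).\tag{6}$$
This gives $s\le\ell<3s/2$. It also gives $2s\le c<\max\{2s,4k+2\}$, so $c\le4k+1$. Thus $\ell\le2k$ and $\mu:=\lceil\ell/2\rceil\le k$.

Let $C_0$ be a closed lift of $C$ in $K$, and fix $a\in\mathbb Z_\ell$. A lift of $a$ in $K'$ reaches two different vertices of color $a+\mu$, one in $\mu$ steps forward and one in $\ell-\mu$ steps backward. By (S), the lift $a_0\in C_0$ also has two vertices of that color within distance $\mu$.

Shortest paths from $a_0$ to these two vertices have length less than $s$, so they repeat no color. They project to paths of $Q$ with both ends in $B$. Such paths stay in $B$, since $B$ is a block. So both shortest paths lie in $K$.

It follows that $K$ has degree $2$ and that $D(a,a+\mu)\le\mu$ for every $a$. Lemma A.2 now gives a cycle of length at least $3s>c$. This contradiction proves the claim.

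It remains to assemble the blocks. Call a $2$-connected block *twisted* if its common function $\alpha$ is nonzero. All components over a twisted block have degree $2$.

Fix a spanning tree $T$ of $Q$. Its preimage in $G$ is a disjoint union of copies of $T$, which we call *sheets*. The tree $T$ restricts to a spanning tree of each block. So each component over a twisted block $B$ meets exactly two sheets, and this defines a perfect matching $M_B$ of the sheets. Consider an edge of $Q$ outside $T$, lying in a block $B$. Its lifts stay within sheets if its fundamental cycle has $\alpha=0$, and otherwise they join sheets matched by $M_B$.

Suppose that $M_B\ne M_{B'}$ for twisted blocks $B,B'$. The union of these matchings contains an alternating cycle through at least four sheets. Let $R$ be a shortest path in $T$ from $B$ to $B'$, with ends $q\in B$ and $q'\in B'$, possibly equal. Take the lift of $R$ in each of those sheets. Join their ends by paths in the corresponding components over $B$ and $B'$, following the alternating cycle.

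The joining paths are internally disjoint from each other and from the lifts of $R$. Indeed, $R$ meets the two blocks only at its ends, $B\cap B'\subseteq\{q\}$, and each component contains just two lifts of the relevant end. We obtain a cycle with at least four vertices over $q$, which is impossible.

Thus all the matchings $M_B$ coincide, and the same holds in $\hat G$. There are now two cases.

- If no block is twisted, connectivity forces one sheet, and both graphs are isomorphic to $Q$.
- If some block is twisted, connectivity forces exactly two sheets in each graph. By the claim, the same edges of $Q$ change sheets in both. Either bijection between the sheets then gives a color-preserving isomorphism, and one of the two sends $v$ to $\hat v$.

Colors determine features, so these are isomorphisms of featured graphs. Finally, a twisted block yields a cycle of length at least $2s$, so only the first case occurs when $c<2s$. ∎

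## B Proofs for Section 3.2

In every example, $G$ and $\hat G$ are connected covers of equal degree of one graph $Q$. Each vertex has a real feature that identifies its image in $Q$.

**Lemma B.1.** *In this setting the following hold.*

*(a) If $Q$ has girth at least $s$, then distinct vertices of equal stable color in either graph are at distance at least $s$, for both tests and every $k$.*

*(b) If some closed walk of $Q$ has a closed lift in just one of the two graphs, then they are not isomorphic.*

*(c) If both graphs have girth at least $2k+1$, the $k$-hop test does not distinguish them. If both have girth at least $2k+2$, neither does the subgraph test. In each case the stable color classes are the fibers.*

*Proof.* (a) Such vertices lie in one fiber. A path between them projects to a nontrivial non-backtracking closed walk, which contains a cycle of $Q$.

(b) An isomorphism preserves features, so it maps closed lifts to closed lifts.

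(c) With girth at least $2k+1$, distinct non-backtracking walks of length at most $k$ from a vertex $u$ have distinct ends. So the vertices at distance $j\le k$ from $u$ correspond to the non-backtracking walks of length $j$ in $Q$ from the image of $u$. With girth at least $2k+2$, the subgraph induced on $\mathcal N_k(u)$ is exactly the tree of these walks. In each case the update at $u$ depends only on its image, so no fiber is split. The degrees are equal, so the color multisets agree. ∎

**Covers of a figure eight.** Let $L\ge3$, and let $Q$ consist of two oriented $L$-cycles sharing one vertex. Define $\Gamma_L(p;a,b)$ as follows. Its branch vertices are the elements of $\mathbb Z_p$. From each $x$, a lift of the first cycle runs to $x+a$ and a lift of the second runs to $x+b$. We use two pairs.

- **Pair I** is $\Gamma_L(2;1,0)$ and $\Gamma_L(2;0,1)$. Each is a $2L$-cycle with two $L$-cycles attached, so it has girth $L$ and longest cycle $2L$. The first cycle of $Q$ has a closed lift only in the second graph.
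- **Pair II** is $\Gamma_L(3;1,1)$ and $\Gamma_L(3;1,2)$. Each is a triangle with doubled edges, subdivided into paths of length $L$, so it has girth $2L$ and longest cycle $3L$. The first cycle of $Q$ followed by the second has a closed lift only in the second graph.

By Lemma B.1, both pairs are non-isomorphic and $(k,L)$-separated.

**Lemma B.2.** *For every even $s\ge4$ there are two non-isomorphic graphs that, for every $k$, lie in $\mathcal C(k,s,3s)$ and are indistinguishable by the $k$-hop test.*

*Proof.* Put $t=s/2$. Take six branch vertices $(i,x)\in\mathbb Z_3\times\mathbb Z_2$. For all $i,x$ and $j\in\mathbb Z_2$, join $(i,x)$ to $(i+1,x+j)$ by a path of length $t$, which we say lies in *layer* $i$. The result is a subdivided octahedron. A cycle uses at most six of these paths, so its length is at most $3s$.

To define $G$, give $(i,x)$ the label $i$, and give the $z$-th interior vertex of the path above the label $(i,j,z)$. For $r\in\mathbb Z_3$, obtain $G_r$ from $G$ by changing each label $(r,j,z)$ to $(r,j+1,z)$. Put $\hat G=G_0$.

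The labels make all four graphs double covers of the same graph $Q$, a triangle with each edge replaced by two paths of length $t$. The girth of $Q$ is $s$. The cycle of $Q$ formed by the three paths with $j=0$ has closed lifts in $G$ and none in $\hat G$. By Lemma B.1(a) and (b), the two graphs are $(k,s)$-separated and non-isomorphic.

We use two symmetries, each defined on branch vertices and extended along the paths.

1. The map $(i,x)\mapsto(i,x+1)$ is an automorphism of each of the four labeled graphs, and it exchanges the two vertices of every fiber.
2. Exchanging only $(r,0)$ and $(r,1)$ changes $j$ in layers $r-1$ and $r$, so it is an isomorphism $G_{r-1}\to G_r$. Hence every $G_r$ is isomorphic to $\hat G$.

Fix labels $p,q$, and consider the multiset of distances from a vertex labeled $p$ to the two vertices labeled $q$. By the first symmetry, it does not depend on which vertex labeled $p$ is used.

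Choose a layer $r$ whose interior vertices carry neither label. The labels $p$ and $q$ occupy the same vertices of the same underlying graph in $G$ and in $G_r$. So the multiset is the same in $G$ and in $G_r\cong\hat G$. The test therefore never splits a fiber, and the color multisets agree. ∎

This proof uses only that $d$ is invariant under automorphisms of the unlabeled graph, which justifies the remark after Theorem 3.3.

**Proof of Theorem 3.3.** If $\tau(k,s)=\max\{2s,4k+2\}$, use Pair I with $L=\max\{s,2k+1\}$ and Lemma B.1(c). Otherwise $\tau(k,s)=3s$, and there are three cases.

- If $s$ is even, use Lemma B.2.
- If $s>k$, use Pair II with $L=s$. Its girth is $2s\ge2k+2$, so Lemma B.1(c) applies.
- If $s$ is odd and $s\le k$, use Lemma B.2 with $s+1$ in place of $s$.

The permutation orbits of the two graphs are disjoint finite sets. So some continuous invariant $\Phi$, such as a scaled distance to the first orbit, takes the values $0$ and $1$ on them. By induction on layers, equally colored vertices have equal features in any network. Each $F\in\mathcal F'_k$ thus takes one value on both graphs, and errs by at least $1/2$ on one of them. The multisets of vertex outputs also agree, so the same holds for $\Phi_v=(\Phi,\dots,\Phi)$. ∎

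**Proof of Corollary 3.4.** The positive statements follow from Theorem 3.1. For the negative ones, note that $\mathcal C(k,s,c)$ grows as $s$ decreases or $c$ increases, and apply Theorem 3.3 as follows.

(a) Take $s=2k+1>k$, for which $\tau(k,s)=4k+2$.

(b) Take $s=\lfloor(4k+1)/3\rfloor$. Then $s>k$ and $\tau(k,s)=3s\le4k+1$.

(c) Take the largest even $s<2k/3$. Then $s\ge4$, $s\ge\lceil2k/3\rceil-2$ and $\tau(k,s)=3s\le2k-1$. ∎

## C Proofs for Section 3.3

**Proof of Theorem 3.5.** The proof of Theorem 3.2 uses the term $4k+2$ only in the claim, so we prove the claim for the subgraph test.

Inequality (6), with $\tau^{\rm sub}$ in place of $\tau$, gives $c\le4k+3$ and hence $\ell\le2k+1$. The closed lift $C_0$ therefore lies in $\mathcal N_k(a_0)$. A lift of $a$ in $K'$ has the same stable color as $a_0$, so their rooted, colored $k$-hop subgraphs are isomorphic. The isomorphism carries $C_0$ to a closed lift of $C$ in $K'$, which contradicts $\alpha_{K'}(C)=1$.

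The rest of that proof is unchanged. So is the proof of Theorem 3.1, because continuous invariant functions can take arbitrary values on finitely many isomorphism types of rooted, featured graphs.

Now let $s>k$. Take Pair I with $L=\max\{s,2k+2\}$ and Pair II with $L=s$. All four graphs have girth at least $2k+2$, so Lemma B.1 applies to the subgraph test. The longest cycles of the two pairs have lengths $\max\{2s,4k+4\}$ and $3s$, and the smaller of these is $\tau^{\rm sub}(k,s)$. Approximation fails on that pair as in the proof of Theorem 3.3. ∎

**Proof of Theorem 3.6.** Take Pair II with the given odd $L>k$. By Lemma B.1, the graphs are non-isomorphic and indistinguishable, and their stable color classes are the fibers. It remains to check $k$-separability.

Suppose that distinct vertices $w,w'$ of one fiber are both at distance $k$ from $u$. The subgraph induced on $\mathcal N_k(u)$ is a tree, so it contains a $w$–$w'$ path of even length at most $2k<2L$. This path projects to a nontrivial non-backtracking closed walk in the figure eight.

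Delete the first and last edges of this walk for as long as they are reverses of each other. What remains has positive even length less than $2L$. Up to a cyclic shift, it consists of full traversals of the two $L$-cycles, so its length is a multiple of $L$. That length must be $L$, which is odd, a contradiction. ∎
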